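\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\A}{\mathbf{A}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Np}{\underline{N}^{\mathrm{prop}}}

\title{A Short Proof of Q-Learning Convergence for Language Model Planning:\\
A Shortest-Path Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-learning with process rewards has been proposed as a way to teach language models to plan
without losing output diversity. The proposal rests on a theorem of \citet{wang2025}: in a graph
model of planning, the logits converge linearly to values that encode adjacency and reachability.
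We give a half-page proof of this theorem. One invariant lets us replace the maximum in the update
by a single fixed entry, after which one induction yields all the limits together with an explicit
rate. The proof uses no outside result. It applies to every finite directed graph, with or without
cycles, and to every learning rate in $(0,1/2]$. We show that the statement is false for each larger
learning rate. Finally, we shorten the proof of the companion theorem on linear Transformers by
replacing Perron--Frobenius theory with a sum of squares.
\end{abstract}

\section{Introduction}

A planner must choose moves that are legal and that keep its goal within reach. When planning is
modeled as path finding in a directed graph \citep{wang2024}, these two requirements become the
adjacency matrix and the reachability matrix. One can then ask which training procedures teach
these matrices to a language model.

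\citet{wang2025} study this question for supervised fine-tuning, policy gradient and Q-learning.
They state eight theorems, and we take their Theorem~5.2, on Q-learning with process rewards, to be
the main one. It is the only one that gives a limit and a rate for the training iterates, and it has
the longest proof. It also underlies their two conclusions in favor of Q-learning, that it preserves
diversity and that it works off-policy. We know of no other proof of this theorem. The usual
contraction arguments do not apply, because there is no discount and the Bellman equation can have
several solutions. Appendix~\ref{app:related} reviews related work and the sources of the
techniques we use.

After fixing the model (\textbf{Section~\ref{sec:pre}}), we present the convergence theorem and
the idea of the new proof (\textbf{Section~\ref{sec:main}}). No logit ever exceeds the
reachability indicator of its current node. Consequently, the error of each logit is controlled by
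the error of one other logit, which lies a step closer to the target. We then turn to the linear
Transformer (\textbf{Section~\ref{sec:linear}}) and find its stable points by an equally short
argument.

Our contribution is thus a shorter route to a known statement, by elementary comparison arguments.
The route also covers graphs with cycles, which the statement allows but the original inductions do
not reach.

\section{Preliminaries}\label{sec:pre}

\subsection{Path Planning Model}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n$ nodes. Let $\A[j,k]$ be the
indicator of $(j,k)\in\mathcal E$, and let $\R[i,k]$ be the indicator that some path leads from $k$
to $i$. The empty path counts, so $\R[i,i]=1$. As in Assumption~3.1 of \citet{wang2025}, the model
is a table of logits: $\f(i,j)[k]$ scores the next node $k$ when the target is $i$ and the current
node is $j$. Any node may be proposed as $k$, whether or not it is adjacent to $j$.

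\subsection{Q-Learning with Process Rewards}

A move earns $1$ if it arrives at the target and loses $1$ if it is not an edge. Arrival ends the
episode. The reward of a move plus the estimated value of continuing is therefore
$\A[j,k]-1+V(i,k)$, where
\begin{equation}\label{eq:value}
V(i,i)=1,\qquad V(i,k)=\max_{k'}\f(i,k)[k']\quad(k\ne i).
\end{equation}
Training step $t=0,1,2,\dots$ selects one triple $(i,j,k)$ and takes a gradient step of size
$\eta>0$ on its squared Bellman error, with $V$ detached:
\begin{equation}\label{eq:update}
\f^{(t+1)}(i,j)[k]=(1-2\eta)\,\f^{(t)}(i,j)[k]+2\eta\bigl(\A[j,k]-1+V^{(t)}(i,k)\bigr).
\end{equation}
All other entries stay unchanged. This is recursion $(\star)$ in Appendix~E.3 of \citet{wang2025},
including their convention that the continuation value at the target is zero. We also keep their
exploration hypothesis.

\begin{assumption}[Persistent exploration]\label{asm:explore}
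Let $N_t(i,j,k)$ count the steps before $t$ that select $(i,j,k)$. Each triple has a constant
$\Np_{i,j,k}>0$ with $\liminf_{t\to\infty}N_t(i,j,k)/t\ge\Np_{i,j,k}$.
\end{assumption}

Nothing else is assumed about the triples. If they are random or chosen adaptively, our convergence
result holds on every realization that satisfies Assumption~\ref{asm:explore}.

\section{Convergence of Q-Learning in Planning}\label{sec:main}

\subsection{Discussions on Existing Findings}

Theorem~5.2 of \citet{wang2025} concerns the iteration~\eqref{eq:update} started at zero under
persistent exploration. It asserts that $\f^{(t)}(i,j)[i]$ tends to $\A[j,i]$. For $k\ne i$, it
asserts that $\f^{(t)}(i,j)[k]$ tends to $1$, $0$ or $-1$ according as both, one or neither of
$\A[j,k]$ and $\R[i,k]$ equal $1$. It adds that the convergence is linear, at a rate depending on
$\eta$ and the proportions $\Np_{i,j,k}$. All of these limits are values of one expression,
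\[
\f^\star(i,j)[k]=\A[j,k]-1+\R[i,k].
\]

The original proof first solves the recursion for $k=i$. It then finds the limits of the row maxima
by two inductions over the graph, one for ancestors of the target and one for the other nodes. Four
cases give the remaining limits. A second pass, with two families of errors and a third induction,
addresses the rate. Two points are left open along the way. The induction over children has no
base case on a cycle. Also, the limit of a row maximum is inferred from entries on edges, with no
upper bound on the rest of the row.

\subsection{Theoretical Analysis}

Supplying that upper bound first makes most of the other work unnecessary. We obtain the theorem in
the following explicit form. Full proofs of all our results are in Appendix~\ref{app:proofs}.

\begin{theorem}[Linear convergence with process rewards]\label{thm:main}
Let $\mathcal G$ be any finite directed graph, let $\f^{(0)}=0$ and $0<\eta\le1/2$, and suppose
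Assumption~\ref{asm:explore} holds. Fix $\rho$ with $0<2\rho<\min_{i,j,k}\Np_{i,j,k}$. Then, for
all sufficiently large $t$ and all $i,j,k$,
\[
\bigl|\f^{(t)}(i,j)[k]-\f^\star(i,j)[k]\bigr|\le n\,(1-2\eta)^{\rho^n t}.
\]
\end{theorem}

To see why, give each node $k\ne i$ a pointer $p(k)$ to the next node on a shortest path to $i$. A
node that cannot reach $i$ points directly at $i$. In both cases, at all times,
\[
\f^{(t)}(i,k)[p(k)]\;\le\;V^{(t)}(i,k)\;\le\;\R[i,k]\;=\;\f^\star(i,k)[p(k)].
\]
So the maximum of a row is at least as accurate as the entry selected by the pointer. The pointers
form a tree rooted at $i$, whatever cycles $\mathcal G$ has, and we follow the error along this tree.

\medskip\noindent
\textbf{Takeaway 1: One entry per row controls the maximum, so the limits and the rate follow from
the same inequality.}
\medskip

\citet{wang2025} give no range for $\eta$. The next result, which is not used in the proof of
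Theorem~\ref{thm:main}, shows that our range contains every learning rate for which their statement
is true.

\begin{proposition}[Divergence for larger learning rates]\label{prop:eta}
For every $\eta>1/2$, there are a directed path $\mathcal G$ and a sequence of triples satisfying
Assumption~\ref{asm:explore} for which the iterates~\eqref{eq:update}, started at zero, are unbounded.
\end{proposition}

The original proof also ends with a product formula for the rate. That formula is not part of the
theorem, and it fails on a three-node graph (Appendix~\ref{app:examples}), so we do not reproduce it.

\section{Stable Points of the Linear Transformer}\label{sec:linear}

In the linear Transformer of \citet{wang2024,wang2025}, the logits share parameters:
$\f(i,j)[k]=\W^M[j,k]+\W^V[i,k]$. With $V$ as in~\eqref{eq:value}, define the residuals
$E_{i,j,k}=\f(i,j)[k]-(\A[j,k]-1+V(i,k))$. Let $N_{i,j,k}$ be the sampling frequencies, which are
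positive under persistent exploration. The weights form a \emph{stable point} when the averaged
gradient vanishes, that is,
\begin{equation}\label{eq:stable}
\sum_i N_{i,j,k}E_{i,j,k}=0\quad\text{for all }j,k,\qquad
\sum_j N_{i,j,k}E_{i,j,k}=0\quad\text{for all }i,k.
\end{equation}

\begin{theorem}[Stable points; Theorem~5.3 of \citealp{wang2025}]\label{thm:linear}
Let $\mathcal G$ be acyclic and let all $N_{i,j,k}$ be positive. Then $(\W^M,\W^V)$ is a stable
point if and only if there are real numbers $c_k$ such that, for all $i,j,k$,
\[
\W^M[j,k]=\A[j,k]-1+c_k,\qquad \W^V[i,k]=\R[i,k]-c_k.
\]
\end{theorem}

The original statement mentions neither acyclicity, which its proof invokes, nor the terminal
convention in~\eqref{eq:value}. Appendix~\ref{app:examples} shows that neither can be dropped. The
original proof turns~\eqref{eq:stable} into a block system of stochastic matrices and applies the
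Perron--Frobenius theorem. We use instead the familiar least-squares observation that a residual
orthogonal to itself is zero.

\medskip\noindent
\textbf{Takeaway 2: The residual has the same additive form as the logits, so it vanishes at every
stable point.}

\section{Conclusion}

The convergence theorem for process-reward Q-learning follows from an upper bound that training
preserves and an induction along shortest paths. This argument needs no assumption on the graph, so
it applies to environments with reversible moves, such as Blocksworld. We have not tried to optimize
the exponent $\rho^n$.

\section*{Reproducibility Statement}

The paper contains no experiments. Appendices~\ref{app:proofs} and~\ref{app:examples} can be checked
by hand, and they use no lemma or theorem of \citet{wang2025}.

\appendix

\section{More Related Works}\label{app:related}

\subsection{Comparison Arguments for Q-Learning}

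Bounding a maximum from below by its value at a fixed optimal action is a known device. It gives
the linear lower comparison system of \citet{lee2021}, which \citet{lee2026} develops further. The
closest argument to ours is that of \citet{peng2026}, who bounds zero-initialized Q-learning from
above by an invariant envelope and from below by evaluation of an optimal policy. These works treat
discounted stochastic problems. We apply the same pattern without a discount, and the decay comes
from the pointer tree. Since $\f^\star$ can be negative, the zero table need not lie below it, so we
bound each row by $\R[i,j]$ instead. Discarding an initial time interval and averaging over the rest
is also standard; see, for example, \citet{evendar2003}.

\subsection{Undiscounted and Shortest-Path Problems}

Propagating correct values outward from the target is the idea of the Bellman--Ford algorithm,
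whose asynchronous form is covered by \citet{bertsekas1982}. \citet{koenig1993} exploit one-sided
bounds inherited from the initialization in deterministic goal-directed Q-learning.
\citet{tsitsiklis1994} treats undiscounted Q-learning with diminishing steps, under hypotheses that
make the Bellman solution unique. \citet{chang2026} prove convergence for reachability with
diminishing steps and no non-terminal end components. \citet{georgiev2026} treat the deterministic
update corresponding to $2\eta=1$ by citing the convergence of asynchronous value iteration. None of
these results contains Theorem~\ref{thm:main}. Proposition~\ref{prop:eta} is in the spirit of
\citet{chazan1969}, who showed that asynchronous updates limit over-relaxation for linear systems.

\section{Appendix for Q-Learning}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Different targets do not interact, so fix $i$. Write $Q_t(j,k)=\f^{(t)}(i,j)[k]$,
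$Q^\star(j,k)=\f^\star(i,j)[k]$, $V_t(k)=V^{(t)}(i,k)$ and $r(k)=\R[i,k]$. Put
$e_t=|Q_t-Q^\star|$ and $\beta=1-2\eta\in[0,1)$. For $k\ne i$, let $p(k)$ be the next node on a
shortest path from $k$ to $i$, or $i$ itself if there is no such path. Then
\begin{equation}\label{eq:facts}
Q^\star(j,k)\le r(j)\quad\text{for all }j,k,\qquad Q^\star(k,p(k))=r(k)\quad\text{for }k\ne i.
\end{equation}
Indeed, $Q^\star(j,k)\le1$, and it is positive only if $(j,k)$ is an edge and $k$ reaches $i$, which
forces $r(j)=1$. The equality reads $1-1+1=1$ if $k$ reaches $i$, and $0-1+1=0$ otherwise.

\emph{Removing the maximum.} We always have $Q_t(j,k)\le r(j)$ for all $j,k$. This holds at $t=0$.
If it holds at $t$, then $V_t\le r$, so~\eqref{eq:update} averages $Q_t(j,k)$ with a number that is
at most $Q^\star(j,k)\le r(j)$. Hence, for $k\ne i$,
\[
Q_t(k,p(k))\le V_t(k)\le r(k)=Q^\star(k,p(k)),
\qquad\text{so}\qquad |V_t(k)-r(k)|\le e_t(k,p(k)).
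\]
Subtracting $Q^\star(j,k)$ from~\eqref{eq:update}, we see that each update of $(j,k)$ gives
\begin{equation}\label{eq:error}
e_{t+1}(j,k)\le\beta\,e_t(j,k)+(1-\beta)\,e_t(k,p(k)).
\end{equation}
Here $e_t(k,p(k))$ is read as $0$ when $k=i$, because $V_t(i)=r(i)$. Since $e_0\le1$, all errors
stay at most $1$.

\emph{Following the pointers.} For large $t$, the entry $(j,k)$ is updated at least $2\rho t+1$
times before step $t$, hence at least $\rho t$ times during $[\rho t,t)$. Iterating~\eqref{eq:error}
over this interval gives
\[
e_t(j,k)\le\beta^{\rho t}+\sup_{s\ge\rho t}e_s(k,p(k)).
\]
Let $d\le n$ be the number of nodes in the sequence $k,p(k),p(p(k)),\dots,i$. By induction on $d$,
we have $e_t(j,k)\le d\,\beta^{\rho^dt}$ for all $j$ and all large $t$. Indeed, the supremum is zero
for $d=1$, and for $d>1$ it is eventually at most $(d-1)\beta^{\rho^{d-1}\cdot\rho t}$. The first
term is at most $\beta^{\rho^dt}$ because $\rho<1$. Finally, $d\,\beta^{\rho^dt}\le
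n\,\beta^{\rho^nt}$, and there are only finitely many triples.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:eta}}

\begin{proof}
Put $\alpha=2\eta>1$ and $B=(\alpha+1)/(\alpha-1)$. Choose $L\ge2$ with $\alpha^L\ge B$ and
$L^2-L\ge B$, and put $m=L^2$. Let $\mathcal G$ be the path $L\to L-1\to\dots\to0$, and write
$(j,k)$ for the entry $\f(0,j)[k]$.

Take an Eulerian circuit $v_0,v_1,\dots,v_m=v_0$ of the complete directed graph with loops on
$\{1,\dots,L\}$ that begins with $1,2,\dots,L$. One exists, because deleting these first $L-1$ arcs
leaves a connected graph whose only degree imbalances are one extra outgoing arc at $L$ and one
extra incoming arc at $1$. By Euler's criterion, that graph has an Eulerian trail from $L$ to $1$.
Extend $(v_s)$ periodically.

First update $(1,0)$, which writes the value $z_0=\alpha$. Then update $(v_s,v_{s-1})$ for
$s=1,2,\dots$, and let $z_s$ be the value written. After every $m$ of these updates, select once
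each triple that the circuit does not cover. This schedule is eventually periodic and its period
contains every triple, so Assumption~\ref{asm:explore} holds.

When $z_s$ is written, the row of $v_{s-1}$ contains $z_{s-1}$. The overwritten value $w_s$ is $0$
for $s\le m$ and $z_{s-m}$ for $s>m$. For $1\le s<L$, the pair $(v_s,v_{s-1})$ is an edge, so
$z_s\ge\alpha z_{s-1}$. Thus $z_{L-1}\ge\alpha^L\ge B$. For $s\ge L$, \eqref{eq:update} gives
$z_s\ge(1-\alpha)w_s+\alpha(z_{s-1}-1)$, that is,
\[
z_s-z_{s-1}\ge(\alpha-1)(z_{s-1}-w_s)-\alpha.
\]
We show by induction that $z_s-z_{s-1}\ge1$ for all $s\ge L$. It suffices to check that
$z_{s-1}-w_s\ge B$. For $s\le m$, this follows from $z_{s-1}\ge z_{L-1}$. For $s>m$, the difference
is a sum of $m-1$ earlier increments. All are nonnegative, and at least $m-L\ge B$ of them are at
least $1$. Hence $z_s\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

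\begin{proof}
Write $E_{i,j,k}=X_{j,k}+Y_{i,k}$, where $X_{j,k}=\W^M[j,k]-\A[j,k]+1$ and
$Y_{i,k}=\W^V[i,k]-V(i,k)$. At a stable point, multiply the two families in~\eqref{eq:stable} by
$X_{j,k}$ and $Y_{i,k}$ respectively, and add. This gives
$\sum_{i,j,k}N_{i,j,k}E_{i,j,k}^2=0$. Thus $E=0$, and $X_{j,k}=-Y_{i,k}$ is a number $c_k$ depending
only on $k$.

It remains to show that $V=\R$. Fix $i$, drop it from the notation, and take $r$ and $p$ from
Appendix~\ref{app:main}. Since $E=0$,
\[
V(j)=\max_k\bigl(\A[j,k]-1+V(k)\bigr)\qquad(j\ne i).
\]
Put $D=V-r$, so that $D(i)=0$. By~\eqref{eq:facts}, we have $D(p(j))\le D(j)\le D(g(j))$, where
$g(j)$ is a maximizing $k$. Iterating $p$ leads to $i$, so $D\ge0$. Along a step $j\to g(j)$, the
value $V$ stays the same on an edge and rises by $1$ on a non-edge. A cycle of $g$ would therefore
be a cycle of $\mathcal G$. So iterating $g$ also leads to $i$, and $D\le0$.

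Conversely, weights of the stated form give $\f=\f^\star$. Then $V=\R$ by~\eqref{eq:facts}, so $E=0$
and~\eqref{eq:stable} holds.
\end{proof}

\section{Additional Examples}\label{app:examples}

\paragraph{The product formula for the rate.}
Take the graph $j\to k\to i$ and $0<\beta=1-2\eta<1$. Use a periodic schedule that contains all
triples, in which $(i,j,k)$ has frequency $a$ and $(i,k,i)$ has frequency $b>a$. The last display in
Appendix~E.3 of \citet{wang2025} would bound the error of $\f^{(t)}(i,j)[k]$ by
$O(\beta^{(b-\varepsilon)t})$ for every $\varepsilon>0$. But this entry starts at $0$, has limit
$1$, and is only averaged with numbers at most $1$. Its error is therefore at least
$\beta^{N_t(i,j,k)}=\beta^{at+O(1)}$, which contradicts that bound when $\varepsilon<b-a$.

\paragraph{The hypotheses of Theorem~\ref{thm:linear}.}
Let $\mathcal G$ consist of a two-cycle $u\leftrightarrow v$ and an isolated node $i$. Set
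$\W^M=\A-1$ entrywise and $\W^V=\R$, except that $\W^V[i,u]=\W^V[i,v]=1$. All residuals vanish,
although neither $u$ nor $v$ reaches $i$. So acyclicity cannot be dropped, and the Bellman equation
in Theorem~\ref{thm:main} can have several solutions. Next, suppose the maximum were also added at
$k=i$, contrary to~\eqref{eq:value}. Adding a constant to one row of $\W^V$ would then leave every
residual unchanged, so for $n\ge2$ the stated family could not be the set of stable points.

\end{document}
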